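# A SHORT PROOF OF OLIVEIRA'S EXPONENTIAL INEQUALITY FOR ASSOCIATED VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Exponential bounds for sums of associated variables are usually obtained by truncating the variables and cutting the sum into blocks. Oliveira proved in this way an inequality for strictly stationary associated sequences whose Laplace transform is finite near the origin and whose covariances satisfy a decay condition. We give a short, self-contained proof of his inequality that uses neither truncation nor consecutive blocks. Markov's inequality is applied to the square of a positive part instead of an exponential, so the dependence can be controlled by covariances without any boundedness. Under the same assumptions on the Laplace transform and the covariances, the proof gives a smaller bound and removes two growth conditions on the auxiliary sequences.

KEYWORDS: association, exponential inequalities, convex order.

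AMS SUBJECT CLASSIFICATION: 60E15, 60F10.

## 1. Introduction

For independent variables, an exponential inequality follows from the factorization of the Laplace transform of the sum. For variables that are associated in the sense of Esary, Proschan, Walkup [5], the factorization holds only up to an error. Dewan, Prakasa Rao [4], following Newman [10], estimated this error through the covariances, but their estimate needs bounded variables. Ioannides, Roussas [8] proved an exponential inequality in the bounded case, and Oliveira [11, Theorem 5.1] extended it to strictly stationary sequences with a Laplace transform finite near the origin, under a decay condition on the covariances. His proof splits each variable into a bounded part and two tails. It then splits the bounded sum into odd blocks, even blocks and a remainder, and balances the resulting estimates. Refinements are due to Sung [12], Yang, Chen [15], Xing, Yang [13] and Xing, Yang, Liu [14]. As far as we know, these keep the scheme of truncation and blocks.

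The truncation is needed because the exponential has an unbounded second derivative. We replace the exponential by $(1+x/2)_+^2$, which lies below it and grows only quadratically. One induction then gives the Chernoff bound of the independent case plus half the sum of the covariances. Averaging this bound over arithmetic progressions of indices gives Oliveira's theorem. No tails or remainder appear, and the only tools are Tonelli's theorem and the inequalities of Jensen and Markov.

The ingredients have precedents. Denuit, Dhaene, Ribas [3] and Boutsikas, Vaggelatou [2] showed that an associated sum dominates its independent version in the convex order. The closest argument to our Lemma 3.1 is that of Hu, Kuszmaul, Liang, Walzer, Yu, Zhou [7, Lemma 5.2]. They quote this comparison and combine it with the square of a positive part and the formula for the variance of a sum, to bound the probability that associated indicators all vanish. We use the same mechanism for unbounded variables, and prove directly the one comparison that is needed. Löwe, Vermet [9] derived from [4] a bound of the form "Chernoff term plus covariances" for indicators. Decoupling one variable at a time is Newman's method [10]. Squares of positive parts replace exponentials in Bentkus [1], among others, and the averaging over progressions is Hoeffding's device for $m$-dependent variables [6, Section 5]. Our contribution is to combine these ideas into a direct proof of Oliveira's theorem.

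Section 2 fixes the notation and bounds the Laplace transform of one variable. Section 3 contains the induction and section 4 the averaging. In section 5 a choice of two parameters gives the main result.

## 2. Definitions, notation and a preliminary result

A sequence $X_1,X_2,\dots$ is associated when
$$\operatorname{Cov}\big(f(X_1,\dots,X_n),\,g(X_1,\dots,X_n)\big)\ge0$$
for all $n$ and all coordinatewise nondecreasing $f,g$ for which the covariance is defined. In particular, square integrable associated variables have nonnegative covariances. The property passes to subfamilies, and it is preserved when one affine map, increasing or decreasing, is applied to all the variables. If $U$ and $V$ are nondecreasing functions of $X_1,\dots,X_n$, then the definition applied to minus the indicators of $\{U<s\}$ and $\{V<t\}$ gives
$$\mathrm P(U<s,\,V<t)\ge \mathrm P(U<s)\,\mathrm P(V<t),\qquad s,t\in\mathbb R. \tag{1}$$

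The moment assumption is that, for some $\delta>0$,
$$\sup_{|t|\le\delta}\mathbb E\big(e^{tX_1}\big)\le M_\delta<+\infty. \tag{2}$$
Taking $t=0$ shows that $M_\delta\ge1$. We write
$$\mu=\mathbb E(X_1),\qquad K=\frac{2M_\delta^2}{\delta^2},\qquad u(q)=\sum_{j=q+1}^{\infty}\operatorname{Cov}(X_1,X_j).$$
For an associated sequence, $u$ is nonnegative and nonincreasing. The following estimate is standard.

**Lemma 2.1.** *If (2) holds and $|\lambda|\le\delta$, then $\mathbb E\big(e^{\lambda(X_1-\mu)}\big)\le e^{K\lambda^2}$.*

*Proof:* Put $\xi=X_1-\mu$. Jensen's inequality gives $e^{\delta|\mu|}\le M_\delta$, so
$$\mathbb E\big(e^{\delta|\xi|}\big)\le M_\delta\,\mathbb E\big(e^{\delta X_1}+e^{-\delta X_1}\big)\le2M_\delta^2.$$
Since $\mathbb E(\xi)=0$ and $|\lambda|^k\le(\lambda/\delta)^2\delta^k$ for $k\ge2$, the exponential series gives
$$\mathbb E\big(e^{\lambda\xi}\big)\le1+(\lambda/\delta)^2\,\mathbb E\big(e^{\delta|\xi|}\big)\le1+K\lambda^2\le e^{K\lambda^2}.\qquad\blacksquare$$

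Finally, let $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and
$$\varphi(x)=\Big(1+\frac x2\Big)_+^2.$$
This function is convex and nonnegative, and $\varphi(x)\ge1$ for $x\ge0$. Moreover $\varphi(x)\le e^x$, because $1+x/2\le e^{x/2}$.

## 3. Controlling the dependence

The next lemma requires neither boundedness nor stationarity.

**Lemma 3.1.** *Let $Y_1,\dots,Y_m$ be associated and square integrable. For every $a\in\mathbb R$,*
$$\mathbb E\,\varphi(a+Y_1+\dots+Y_m)\le e^a\prod_{i=1}^m\mathbb E\big(e^{Y_i}\big)+\frac12\sum_{1\le i<j\le m}\operatorname{Cov}(Y_i,Y_j).$$

*Proof:* We use induction on $m$. The case $m=1$ follows from $\varphi(x)\le e^x$. For $m\ge2$ put
$$U=2+a+Y_1+\dots+Y_{m-1},\qquad V=Y_m,$$
so that the left side is $\frac14\mathbb E\big((U+V)_+^2\big)$. Let $V^*$ be a copy of $V$ independent of $Y_1,\dots,Y_m$.

For real $x,y$, the possibly empty triangle $\{(s,t):s>x,\ t>y,\ s+t<0\}$ has area $\frac12(x+y)_-^2$. By Tonelli's theorem and (1),
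$$\begin{aligned}\mathbb E\big((U+V)_-^2\big)&=2\iint_{s+t<0}\mathrm P(U<s,\,V<t)\,ds\,dt\\&\ge2\iint_{s+t<0}\mathrm P(U<s)\,\mathrm P(V<t)\,ds\,dt=\mathbb E\big((U+V^*)_-^2\big).\end{aligned}$$
Subtract this from the identity $\mathbb E\big((U+V)^2\big)=\mathbb E\big((U+V^*)^2\big)+2\operatorname{Cov}(U,V)$. Using $x^2=x_+^2+x_-^2$ and dividing by 4, we get
$$\mathbb E\,\varphi(a+Y_1+\dots+Y_m)\le\mathbb E\,\varphi(a+V^*+Y_1+\dots+Y_{m-1})+\frac12\sum_{i<m}\operatorname{Cov}(Y_i,Y_m).$$
Condition on $V^*$ and apply the induction hypothesis with $a+V^*$ in place of $a$. Since $\mathbb E(e^{V^*})=\mathbb E(e^{Y_m})$, the lemma follows. ∎

## 4. Controlling the full sum

Along an arithmetic progression of step $q$, only covariances at distance at least $q$ enter Lemma 3.1. The convexity of $\varphi$ lets us put these progressions together.

**Theorem 4.1.** *Let $X_1,X_2,\dots$ be strictly stationary and associated, and assume (2). For all integers $1\le q\le n$, all $\varepsilon>0$ and all $0<\lambda\le\min\big(\delta,\frac{\varepsilon}{2K}\big)$,*
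$$\mathrm P\left(\left|\frac1n\sum_{i=1}^n(X_i-\mu)\right|\ge\varepsilon\right)\le2\exp\left(-\frac{\lambda\varepsilon}2\Big\lfloor\frac nq\Big\rfloor\right)+\frac{\lambda^2n}{q}\,u(q). \tag{3}$$

*Proof:* The variables $Y_i=\lambda(X_i-\mu-\varepsilon)$ are associated, and Lemma 2.1 gives
$$\mathbb E\big(e^{Y_i}\big)\le e^{K\lambda^2-\lambda\varepsilon}\le e^{-\lambda\varepsilon/2}.$$
For $k=1,\dots,q$, let $I_k=\{1\le i\le n:\ i\equiv k \pmod q\}$ and $T_k=\sum_{i\in I_k}Y_i$. Each $I_k$ has at least $\lfloor n/q\rfloor$ elements. For each $i\in I_k$, stationarity and the nonnegativity of the covariances give $\sum_{j\in I_k,\,j>i}\operatorname{Cov}(Y_i,Y_j)\le\lambda^2u(q)$. By Lemma 3.1 with $a=0$,
$$\mathbb E\,\varphi(T_k)\le\exp\left(-\frac{\lambda\varepsilon}2\Big\lfloor\frac nq\Big\rfloor\right)+\frac{\lambda^2|I_k|}2\,u(q).$$
The event $\frac1n\sum_{i=1}^n(X_i-\mu)\ge\varepsilon$ is the event $\frac1q\sum_kT_k\ge0$. By Markov's inequality and convexity, its probability is at most
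$$\mathbb E\,\varphi\left(\frac1q\sum_{k=1}^qT_k\right)\le\frac1q\sum_{k=1}^q\mathbb E\,\varphi(T_k).$$
Since $\sum_k|I_k|=n$, this is at most half the right side of (3). The sequence $-X_1,-X_2,\dots$ satisfies the same hypotheses with the same $K$ and $u$, which gives the other half. ∎

## 5. Main result

We now use the notation of [11]. Let $c_n\to+\infty$ be real numbers, let $p_n<n/2$ be positive integers, and put $r_n=\lfloor n/(2p_n)\rfloor\ge1$. The assumption on the covariances is condition (6) of [11]:
$$\frac{n}{p_n^2c_n^4}\exp\left(\frac{2n}{p_nc_n}\right)\sum_{j=p_n+2}^\infty\operatorname{Cov}(X_1,X_j)\le C_0<\infty. \tag{4}$$

**Theorem 5.1.** *Let $X_1,X_2,\dots$ be strictly stationary and associated, and assume (2) and (4). Let $n$ be large enough that $c_n\ge\max\big(1,\,2M_\delta/\delta,\,C_0^{1/6}\big)$. Then, for every $\varepsilon\in(0,1)$,*
$$\mathrm P\left(\left|\frac1n\sum_{i=1}^n\big(X_i-\mathbb E(X_i)\big)\right|>\varepsilon\right)\le\left(2+\frac{C_0p_n}2\right)\exp\left(-\frac{r_n\varepsilon^2}{2c_n^2}\right), \tag{5}$$
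*and consequently*
$$\mathrm P\left(\left|\frac1n\sum_{i=1}^n\big(X_i-\mathbb E(X_i)\big)\right|>\varepsilon\right)\le\left(2(1+4C_0)+\frac{186\,642\,M_\delta\,p_nc_n^6}{\varepsilon^2}\right)\exp\left(-\frac{n^2\varepsilon^2}{72\,r_np_n^2c_n^2}\right). \tag{6}$$

*Proof:* We drop the index $n$ from $c_n,p_n,r_n$. Apply Theorem 4.1 with
$$q=2p,\qquad\lambda=\frac{\varepsilon}{c^2}.$$
This choice is allowed, because $c^2\ge2K$ and $\lambda\le1/c\le\delta$. The first term in (3) equals $2\exp\big(-r\varepsilon^2/(2c^2)\big)$. For the second term, $u(2p)\le u(p+1)$ and (4) give
$$\frac{\varepsilon^2n}{2pc^4}\,u(2p)\le\frac{C_0p}2\exp\left(-\frac{2n}{pc}\right)\le\frac{C_0p}2\exp\left(-\frac{r\varepsilon^2}{2c^2}\right),$$
where the last step uses $n/p\ge2r$ and $\varepsilon<1\le c$. This proves (5).

To deduce (6), note that $n<2(r+1)p\le4rp$, so
$$\frac{n^2\varepsilon^2}{72\,rp^2c^2}\le\frac{2r\varepsilon^2}{9c^2}\le\frac{r\varepsilon^2}{2c^2}.$$
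Also $0\le C_0\le c^6\le M_\delta c^6/\varepsilon^2$, so the factor in front of the exponential in (5) is at most the one in (6). ∎

Inequality (6) is the conclusion of [11, Theorem 5.1], with the same constants. That theorem also assumes $n/(p_nc_n)\to+\infty$, to handle the remainder, and $c_n^3>c'n/p_n$ for some $c'>0$, to handle the tails. Neither assumption is needed here, and the threshold on $n$ is explicit and independent of $\varepsilon$.

Theorem 4.1 also gives almost sure rates directly. Suppose that, in addition to its hypotheses, the covariances decrease geometrically. Take $q=\lceil b\log n\rceil$, with $b$ so large that $u(q)=O(n^{-2})$, and put $\varepsilon^2=8K\log n/\lfloor n/q\rfloor$ and $\lambda=\varepsilon/(2K)$. For large $n$ we have $\lambda\le\delta$, and the right side of (3) is $O(n^{-2}\log n)$. By the Borel–Cantelli lemma, $\frac1n\sum_{i=1}^n(X_i-\mu)=O(n^{-1/2}\log n)$ almost surely. The rate derived in [14] for geometrically decreasing covariances is $n^{-1/2}(\log\log n)^{1/2}(\log n)^2$. We do not claim that our rate is optimal.
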